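# Fraud Ranking with Bounded Damage on Every Rating Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraud detectors for rating platforms rank users by suspicion. They must cope with sparse data, with honest users who disagree, and with camouflage. We give a randomized ranking algorithm, AuditFD, with a worst-case guarantee on every network with ratings in $[-1,1]$. Let any $b\ge1$ users be fraudsters, and let $\sigma^2$ be the top eigenvalue of the degree-normalized covariance of the other users' ratings. For fixed $\varepsilon>0$, delete the top $(2+\varepsilon)b$ users and average the remaining ratings. The result is within weighted squared distance $O(\sigma^2b)$ of the honest averages, up to an inverse-polynomial additive term. An item's weight is its number of ratings times the squared share of its raters who are honest and not deleted. One ranking serves all $b$ and $\sigma$, and it is computed in time nearly linear in the size of the network. The order $\sigma^2b$ cannot be improved in general. A polynomial-time algorithm with a deletion factor below 2 would approximate Vertex Cover within that factor, which is NP-hard.

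## 1 Introduction

A rating platform that suspects fraud typically scores its users, removes the most suspicious ones, and publishes averages of the remaining ratings. A successful family of detectors obtains the scores by passing messages on the user-item graph [14, 18, 21]. Tang and Wong [21] identify three obstacles to making such a detector work across networks. Most entities have few ratings (*sparsity*), honest users disagree (*inconsistency*), and fraudsters mix their lies with reasonable ratings (*camouflage*). Their algorithm AdaptFD has a module for each obstacle and performs well on Amazon data.

The analysis of AdaptFD concerns running time and convergence. It leaves open the question behind the design: can one fast ranking protect the item scores on every network, against every camouflage strategy? Exact identification is impossible, since a fraudster may behave like an honest user. What one can ask is that few users are deleted and that the fraudsters who remain do little damage.

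Robust statistics gives guarantees of this kind for complete data [6, 7, 15]. Hu and Reingold [10] allow adversarially chosen missing entries, provided that every item has a constant factor more raters than there are fraudsters *on the whole platform*. Rating networks are far from this regime. Each dataset in [21] has over a hundred fraudsters, while its average item has fewer than thirty ratings. Fraudsters can then form local majorities, and the users who look like outliers may be the honest ones.

We remove the assumption on the network. Our algorithm turns noisy ratings into signed votes on items, in such a way that honest users almost never vote against each other. Opposite votes can then be treated like the edges of a vertex cover instance.

Our contributions are as follows:

- We give a nearly linear time ranking such that, for every set of $b$ fraudsters, deleting the top $(2+\varepsilon)b$ users leaves damage $O_\varepsilon(\sigma^2b)$, plus an arbitrarily small inverse-polynomial term (Theorem 7). Damage is the weighted error in Eq. (3). The algorithm knows neither $b$ nor $\sigma$, and the bound does not grow with the number of ratings a fraudster writes.
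- We show that the factor 2 is optimal for polynomial-time algorithms, by reduction from Vertex Cover, and that the order $\sigma^2b$ is optimal for all algorithms (Theorem 8).
- We bound $\sigma$ for independent honest users. This extends the bounded-covariance guarantee of [10] to arbitrary networks, for bounded ratings and with error measured by damage (Proposition 9).

## 2 Related Work

### 2.1 Graph-based Fraud Detection

BAP [18], Rev2 [14] and AdaptFD [21] alternate between user scores and item scores. Fraudar [9] bounds the size of an undetected dense block under camouflage, using the graph but not the rating values. In crowdsourcing, [20] tolerates many adversaries when tasks are assigned at random and some answers can be verified. Worst-case analyses on fixed graphs are available for binary labels [11] and for rank-one recovery under a graph robustness condition [16].

These results do not bound the error of numerical scores on an arbitrary network whose honest users disagree. That is the setting treated here.

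### 2.2 Robust Mean Estimation

Efficient high-dimensional estimators originate in [6, 15]. For complete data, filtering can run in nearly linear time [7] and can tolerate any outlier fraction below one half [23]. For incomplete data with $m$ users and $n$ items, [10] gives a $\tilde O(mn)$-time estimator under the assumption recalled above. Heterogeneous patterns that are missing completely at random are studied in [17].

To our knowledge, no earlier algorithm gives our guarantee on arbitrary patterns, even in polynomial time. We borrow several tools:

- matrix multiplicative weights [2] and their use in filtering [7];
- local-ratio charging [4];
- greedy approximation by cuts [8] and cut-norm oracles [1, 12];
- a multiplicative iteration in the style of [5].

The main new step is the voting lemma (Lemma 3), together with the reduction to it in Section 4.3.

## 3 Problem Formulation

### 3.1 Preliminaries

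A rating network has a set $U$ of $m$ users, a set $J$ of $n$ items, and $l$ ratings $w_{uj}\in[-1,1]$, at most one per user-item pair. Item $j$ has $d_j\ge1$ ratings. Put $N=m+n+l$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|M\|_1$ for the sum of the absolute entries of $M$.

For $S\subseteq U$ and $q\in\mathbb R^J$, the *residual matrix* is

$$R(S,q)_{uj}=\begin{cases}(w_{uj}-q_j)/\sqrt{d_j}&\text{if }u\in S\text{ rated }j,\\0&\text{otherwise.}\end{cases}$$

For $S'\subseteq S$ we have

$$\|R(S',q)\|\le\|R(S,q)\|,\qquad \|\mathbf 1^\top R(S',q)\|\le\sqrt{|S'|}\,\|R(S,q)\|.\tag{1}$$

**Definition 1 (Explanation).** *For real $b\ge1$ and $\sigma\ge0$, a pair $(H,q^*)$ with $H\subseteq U$ and $q^*\in\mathbb R^J$ is a $(b,\sigma)$-explanation if*

$$|U\setminus H|\le b,\qquad\|R(H,q^*)\|\le\sigma,\qquad\|\mathbf 1^\top R(H,q^*)\|\le\sigma\sqrt b.\tag{2}$$

We regard $H$ as the honest users and $q^*$ as the true qualities. Nothing is required of the other users. They may collude, see all honest ratings, and rate any items.

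### 3.2 Metrics

**Quality.** $Q_j(S)$ is the average rating of item $j$ by users in $S$, or $0$ if there is no such rating.

**Inconsistency.** The inconsistency of $H$ is $\sigma(H)=\|R(H,Q(H))\|$. The columns of this matrix sum to zero. Hence *every* $H$ with $|U\setminus H|\le b$ gives a $(b,\sigma(H))$-explanation $(H,Q(H))$, so Definition 1 places no restriction on the data.

**Damage.** Suppose that a detector keeps the users $S$ and publishes scores $q$. Let $n_j$ be the number of raters of $j$ in $S\cap H$. The damage relative to $(H,q^*)$ is

$$\operatorname{Dam}(S,q)=\sum_j d_j\Big(\frac{n_j}{d_j}\Big)^2(q_j-q_j^*)^2.\tag{3}$$

An item that retains a constant share of honest raters counts in proportion to its popularity. Some discount for other items is necessary. If the raters of an item form two unanimous camps of $b$ users each, either camp could be the fraudulent one.

## 4 Methodology

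AuditFD maintains surviving users $S$, scores $q$, and a bound $\lambda\ge\|R(S,q)\|$. It repeatedly tries to halve $\lambda$. When it is obstructed, it finds a distribution on users. As long as $\lambda$ is much larger than $\sigma$, and apart from a short initial period, fraudsters carry almost half of this distribution. Sections 4.1 to 4.3 develop the components, and Section 4.4 combines them. Proofs are in the Appendix.

Fix $0<\varepsilon\le1/20$ and an accuracy $0<\zeta<1$. Set

$$K=1800,\quad \Lambda=3(K+1),\quad\kappa=\frac1{200\Lambda},\quad\eta=\frac{\kappa\varepsilon}{20},\quad\gamma=2^{-24}\eta^5,$$

$$L=\frac5\gamma,\quad\delta=\frac{\eta^2}{L},\quad\Gamma=\frac2\delta,\quad C_1=1+\Gamma\sqrt{2/\varepsilon}.$$

Running times count real arithmetic operations and Gaussian samples. The notation $\tilde O$ hides polynomials in $1/\varepsilon$ and $\log(N/\zeta)$. Each randomized subroutine may fail with probability $(\varepsilon\zeta/N)^c$, for a constant $c$ as large as we wish.

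### 4.1 Alleviate Inconsistency

To control the column sums in Eq. (2), we add a virtual user $0$, the *auditor*. At scale $k\ge1$, let $\hat R(S,q)$ be $R(S,q)$ with the extra row

$$\hat R(S,q)_{0,\cdot}=\frac{\mathbf 1^\top R(S,q)}{\Gamma\sqrt k}.$$

The auditor is never deleted. Let $\Omega$ consist of the rated positions and the whole auditor row. All user-by-item matrices below are supported on $\Omega$.

The following standard lemma reduces spectral norm bounds to weighted average bounds. For a matrix $P$ whose rows and columns are both indexed by $U\cup\{0\}\cup J$, write $\langle P,Z\rangle=\sum_{(u,j)\in\Omega}P_{uj}Z_{uj}$.

**Lemma 1.** *For any accuracy $\nu\in(0,1)$ with $1/\nu=\tilde O(1)$, there is a procedure with $T=\tilde O(1)$ rounds and the following properties. In round $t$ it defines a positive semidefinite matrix $P_t$ of trace one. It then receives an adaptively chosen $Z_t$ with $\|Z_t\|\le1$.*

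*(a) $\|\frac1T\sum_tZ_t\|\le\frac2T\sum_t\langle P_t,Z_t\rangle+\nu$.*

*(b) In time $\tilde O(N)$ it computes a probability vector $\omega$ with $\omega_i\ge\max\{(P_t)_{ii}/4,\ 1/(2N)\}$ for all $i$.*

*(c) In time $\tilde O(N)$ it can sample a centered Gaussian vector of covariance $c_tP_t$, where $c_t\in[1/2,1]$.*

### 4.2 Uncover Camouflage

Write $X[f,g]=\operatorname{diag}(f)X\operatorname{diag}(g)$. The Grothendieck norm $\|A\|_G$ is the maximum of $\sum A_{uj}\langle a_u,b_j\rangle$ over vectors $a_u,b_j$ of length at most one. It satisfies

$$\|A\|_G\le\|A\|_1,\qquad\|X[f,g]\|_G\le\|f\|\,\|X\|\,\|g\|.\tag{4}$$

**Lemma 2.** *Let $\|X\|\le1$ and $\|M\|_1\le4$, and let $f,g\ge0$ have norm at most one. In time $\tilde O(N)$ one can either report correctly that $\|X[f,g]-M\|_G\le5\eta$, or find $\alpha,\beta$ with entries in $[-1,1]$ such that $\alpha^\top(X[f,g]-M)\beta\ge\gamma$.*

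If the current score of an item is wrong, all its honest raters deviate from it in the same direction, apart from noise. Accordingly, call a set $I$ of rows of $X$ *one-sided* if these rows can be written as $Z+E$, where $\|E\|\le\delta$ and no column of $Z$ has entries of both signs.

The noise $E$ may dominate $Z$ entry by entry, so the signs of $X$ are of little use. We replace $X[f,g]$ by a matrix of *votes*. The votes approximate it in Grothendieck norm, and their rows are kept short in $\ell_1$ norm. One-sided rows then have almost no mass to spare for votes of the wrong sign.

**Lemma 3 (Voting).** *Let $\|X\|\le1$, let $f,g>0$ have norm at most one, and suppose that $f^\top X=0$. In time $\tilde O(N)$ one can either report correctly that $\|X[f,g]\|_G\le\kappa$, or return a probability vector $\pi$ on the rows such that*

$$\sum_u(\pi_u/f_u)^2\le L^2\qquad\text{and}\qquad\pi(I)\le\tfrac12+\varepsilon\ \text{ for every one-sided }I.$$

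We call the first outcome *flat*.

### 4.3 Address Sparsity

To arrange $f^\top X=0$, we move each score to a weighted average of its ratings. On an irregular network, such a move can greatly increase the spectral norm. We therefore compute a safe step size for each item.

Let $B_{uj}=1$ if $u\in S$ rated $j$, and $B_{uj}=0$ for other users. Let $B_{0j}=\sum_{u\in S}B_{uj}/(\Gamma\sqrt k)$. If $q'_j=q_j+\sqrt{d_j}\Delta_j$, then

$$\hat R(S,q')=\hat R(S,q)-B\operatorname{diag}(\Delta).\tag{5}$$

An item is *active* if it has a rater in $S$.

**Lemma 4.** *Fix $k$ and a vector $\omega$ as in Lemma 1(b), and put $g_j=\sqrt{\omega_j}$. There is a function $\Psi$ on subsets of $U$, with $|\Psi|=O(\log N)$, such that the following holds. For each $S$ one can compute in time $\tilde O(N)$ a positive vector $f$ on $S\cup\{0\}$ with $\|f\|\le1$ and:*

*(a) $f_u^2\ge\omega_u/8$ for all $u\in S\cup\{0\}$;*

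*(b) $\|B\operatorname{diag}(\rho)\|\le3$, where $\rho_j=g_j/(f^\top B)_j$ for active $j$ and $\rho_j=0$ otherwise;*

*(c) $\Psi(S)-\Psi(S')\ge\frac12\sum_{u\in S\setminus S'}f_u^2$ for all $S'\subseteq S$.*

Given $S,q,\lambda,k,\omega$, an *attempt* consists of three steps.

1. Compute $f,g$ as in Lemma 4, and put $c=f^\top\hat R(S,q)$. Call an active item *near* if $|c_j|\le K\lambda g_j$.
2. Put $\Delta_j=c_j/(f^\top B)_j$ on near items and $\Delta_j=0$ elsewhere. Define $q'$ as in Eq. (5).
3. Let $X$ be $\hat R(S,q')/(\Lambda\lambda)$ on the rows $S\cup\{0\}$, with all columns that are not near set to zero. Apply Lemma 3.

**Lemma 5.** *Suppose that $\|\hat R(S,q)\|\le3\lambda$ and $|U\setminus S|\le k$. Then $\|\hat R(S,q')\|\le\Lambda\lambda$, and $X$ meets the hypotheses of Lemma 3. Moreover:*

*(a) If the outcome is flat and $\omega$ comes from $P_t$, then $\langle P_t,\hat R(S,q')\rangle\le0.12\lambda$.*

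*(b) If the outcome is $\pi$, then $\pi(S\setminus H)\ge\frac12-\varepsilon$ for every $(b,\sigma)$-explanation $(H,q^*)$ with $b\le k$ and $\Gamma\sigma\le\lambda$.*

### 4.4 The AuditFD Algorithm

Each user has a charge, initially zero, and the algorithm has a clock $\tau$. To *charge by $\pi$*, advance the clock and increase the charge of each surviving user $u$ at rate $\pi_u$. Delete a user when its charge reaches one. Stop as soon as the users deleted in this step have total $\pi$-mass at least $\varepsilon$, or the clock reaches $\varepsilon k$. The step is implemented by sorting the deletion times.

**Algorithm 1** AuditFD

```
S := U;  q := 0;  λ := N;  k := 1;  τ := 0
record the checkpoint (S, q, λ, k, τ)
while λ > ζ/(3C₁) and εk ≤ 4m do                  // one phase
    start Lemma 1 with accuracy ν = 1/(100Λ)
    for t = 1, ..., T do                          // one round
        obtain ω from Lemma 1
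        repeat
            make an attempt, obtaining q'
            if it returns π then charge by π
            if τ = εk then k := 2k and go to (*)
        until the outcome is flat
        S_t := S;  q_t := q';  Z_t := R̂(S_t, q_t)/(Λλ)
    q := (q_1 + ... + q_T)/T;  λ := λ/2
    (*) record the checkpoint (S, q, λ, k, τ)
return the users in order of deletion, followed by the rest
```

**Lemma 6.** *At all times $|U\setminus S|\le\tau\le\varepsilon k$. Every checkpoint satisfies*

$$\|R(S,q)\|\le\lambda,\qquad\|\mathbf 1^\top R(S,q)\|\le\Gamma\lambda\sqrt k,\tag{6}$$

*and every attempt meets the hypotheses of Lemma 5.*

#### 4.4.1 Time Complexity Analysis

Each phase halves $\lambda$ or doubles $k$. So there are $\tilde O(1)$ phases, each with $\tilde O(1)$ rounds.

Within a round, $\omega$ and $k$ are fixed. Every attempt but the last deletes a set $D$ with $\pi(D)\ge\varepsilon$. By Lemma 3 and Cauchy–Schwarz, $\sum_{u\in D}f_u^2\ge\varepsilon^2/L^2$. By Lemma 4(c), a round therefore has $O(L^2\varepsilon^{-2}\log N)$ attempts. Each takes time $\tilde O(N)$, so the total time is $\tilde O(N)$. By a union bound, all subroutines succeed with probability at least $1-1/N$.

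#### 4.4.2 Error Bound Analysis

Let $S^{(r)}$ be the set left after deleting the first $\lfloor r\rfloor$ users of the ranking. It is empty if $r\ge m$.

**Theorem 7.** *Let $C=2+3C_1\Gamma=\varepsilon^{-O(1)}$. On every rating network, with probability at least $1-1/N$, AuditFD runs in time $\tilde O(N)$ and the following holds simultaneously for every $(b,\sigma)$-explanation $(H,q^*)$ and every $r\ge(2+11\varepsilon)b$.*

*(a) If $q$ is the score vector of the last checkpoint with $\tau\le r$, then $(S^{(r)},q)$ is an $(r,\,C\sigma+\zeta)$-explanation.*

*(b) The plain averages of the surviving ratings satisfy*

$$\operatorname{Dam}\big(S^{(r)},Q(S^{(r)})\big)\le(C\sigma+\zeta)^2\,r.$$

Replacing $\varepsilon$ by $\varepsilon/11$ and taking $q^*=Q(H)$ gives the statement in the abstract.

## 5 Optimality and Comparison

We evaluate Theorem 7 through three questions.

- **RQ1.** Can an efficient detector delete fewer users?
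- **RQ2.** Can any detector guarantee less damage?
- **RQ3.** How large is $\sigma$ when honest users act independently?

### 5.1 Lower Bounds (RQ1, RQ2)

**Theorem 8.** *Let $b$ denote a positive integer.*

*(a) Let $a\ge1$. Suppose that a polynomial-time algorithm, given a network and $b$, deletes at most $ab$ users and publishes scores with damage below $1/2$ relative to every $(b,0)$-explanation. Then Vertex Cover has a polynomial-time $a$-approximation.*

*(b) Let $r\ge b$, take any graph in which some item has $d\ge4r$ raters, and put $\sigma^2=b/d$. There are ratings on this graph for which every output with at most $r$ deletions has damage at least $\sigma^2b/16$ relative to some $(b,\sigma)$-explanation.*

*(c) Let $n\ge2$ and $\sigma^2=1/n$. A deterministic rule that deletes nobody and scores each item from the multiset of its ratings has damage at least $n\sigma^2b/16$, for some network with $n$ items and some $(b,\sigma)$-explanation.*

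Approximating Vertex Cover within any fixed $a<2$ was shown hard under the Unique Games Conjecture in [13], and NP-hard in the recent preprint [19]. Theorem 7 with $\zeta=1/(2N)$ performs the task in (a), with high probability, for every fixed $a>2$. Part (c) shows that medians and trimmed means can lose a factor proportional to the number of items.

### 5.2 Independent Honest Users (RQ3)

**Proposition 9.** *Fix a graph on which all ratings of item $j$ are random variables in $[-1,1]$ with mean $\mu_j$.*

*(a) Suppose that all ratings are independent. Let $H$ be the users of this graph, $N_0$ its size, $h_j$ its item degrees, $h=\min_jh_j$, and $\ell=\max_u\sum_{j\text{ rated by }u}1/h_j$. With probability $1-O(1/N_0)$, whatever fraudsters are added afterwards,*

$$\sigma(H)^2=O\big(1+\ell+h^{-1}\log N_0\big).$$

*(b) Suppose only that the users' rating vectors are independent, with covariances at most $s^2I$. An adversary then replaces $b$ users, leaving each item at least half of its original number of ratings. With probability at least $0.9$, the result has a $(b',O(s))$-explanation $(H,\mu)$ with $b'=b+O(n\log 2n)$.*

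In case (b), deleting the top $3b'$ users gives damage $O((s+\zeta)^2b')$. If every $d_j\ge8b'$, this implies

$$\sum_jd_j\big(Q_j(S^{(3b')})-\mu_j\big)^2=O\big((s+\zeta)^2(b+n\log 2n)\big).$$

The bound of [10, Theorem 2] has $\min_jd_j$ in place of $d_j$ and needs that minimum to exceed a constant times $b$. The damage bound has no such requirement.

## 6 Conclusion

One nearly linear time ranking limits the damage of $b$ fraudsters to $O_\varepsilon(\sigma^2b)$, up to the accuracy $\zeta$, on every rating network. It costs $(2+\varepsilon)b$ deletions, and both the factor 2 and the order of the damage are optimal in the senses of Theorem 8.

The result has limits. The constants are very large, and we make no empirical claim. Damage gives little weight to items with a small share of surviving honest raters, including items whose honest raters the algorithm itself deletes. Correlated tastes and very active users increase $\sigma(H)$. We also do not recover the sharper rates of [10] for sub-Gaussian data with spherical covariance. Obtaining those rates on arbitrary networks, and allowing a free bias term for each user, are natural next problems.

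## Appendix

### A.1 Proof of Lemma 1

The symmetric matrix $\tilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ has order at most $N$ and largest eigenvalue $\|Z\|$. Let $P_t^\circ$ be $\exp(\theta\sum_{s<t}\tilde Z_s)$ divided by its trace. For $0<\theta\le1$, the matrix multiplicative weights bound [2] states that every sequence with $\|\tilde Z_t\|\le1$ satisfies

$$\lambda_{\max}\Big(\frac1T\sum_t\tilde Z_t\Big)\le\frac1T\sum_t\operatorname{tr}(P_t^\circ\tilde Z_t)+\theta+\frac{\ln N}{\theta T}.$$

Take $\theta=\nu/3$ and $T=\lceil9\nu^{-2}\ln N\rceil$. A Taylor polynomial $F_t$ of degree $\tilde O(1)$ approximates $\exp(\frac\theta2\sum_{s<t}\tilde Z_s)$ within relative error $\nu/20$ on each eigenvalue. Then $P_t=F_t^2/\operatorname{tr}F_t^2$ is within $\nu/3$ of $P_t^\circ$ in trace norm. This gives (a).

For a standard Gaussian $z$, the vector $F_tz$ has covariance $F_t^2$ and is computable in time $\tilde O(N)$. From $\tilde O(1)$ samples we estimate every diagonal entry of $F_t^2$, and hence its trace, within a factor $1\pm1/3$. Normalizing these estimates and averaging with the uniform distribution gives (b). Dividing a fresh sample by the square root of $3/2$ times the estimated trace gives (c). ∎

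### A.2 Proof of Lemma 2

Put $G=(X[f,g]-M)/5$ and

$$h_u^2=\tfrac15\Big(f_u^2+\sum_j|M_{uj}|\Big),\qquad h_j^2=\tfrac15\Big(g_j^2+\sum_u|M_{uj}|\Big).$$

The row part and the column part of $h\ge0$ each have norm at most one. Cauchy–Schwarz gives

$$|x^\top Gy|\le\Big(\sum_uh_u^2x_u^2\Big)^{1/2}\Big(\sum_jh_j^2y_j^2\Big)^{1/2}.$$

Hence $G=G'[h,h]$ with $\|G'\|\le1$.

Run Lemma 1 with $\nu=\eta/4$. In round $t$, call an index *heavy* if $\omega_i\ge64h_i^2/\eta^2$. Let $Z_t$ be $G'$ with its heavy rows and columns set to zero. The heavy part of $h$ has norm at most $\eta/8$, so Eq. (4) gives $\|G-Z_t[h,h]\|_G\le\eta/4$.

Suppose that $\|G\|_G>\eta$. Then $\|\frac1T\sum_tZ_t\|\ge3\eta/4$ by Eq. (4), so some round has $\langle P_t,Z_t\rangle\ge\eta/4$. In that round, draw a Gaussian vector from Lemma 1(c) and set its heavy coordinates to zero. Its row and column parts $\xi,\psi$ satisfy $\mathbb E\,\xi^\top G'\psi\ge\eta/8$.

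Each remaining coordinate has variance $v_i\le(16h_i/\eta)^2$, and $\sum_iv_i\le1$. Clip it to $[-t_i,t_i]$, where $t_i=2^{10}h_i/\eta^2$. The mean squared change is at most $3v_i^2/t_i^2\le3v_i(\eta/64)^2$. By Cauchy–Schwarz, clipping changes $\mathbb E\,\xi^\top G'\psi$ by at most $2\sqrt3\,\eta/64\le\eta/16$.

Dividing the clipped coordinates by $t_i$ gives $\alpha,\beta$ with entries in $[-1,1]$ and

$$\mathbb E\,\alpha^\top G\beta\ge2^{-20}\eta^4\cdot\eta/16=\gamma.$$

Since $\alpha^\top G\beta\le1$, this value is at least $\gamma/2$ with probability at least $\gamma/2$. We try $\tilde O(1)$ samples in every round and return any pair with $5\alpha^\top G\beta\ge\gamma$. If there is none, we report $\|5G\|_G\le5\eta$. ∎

### A.3 Proof of Lemma 3

**Constructing the votes.** Let $A=X[f,g]$, whose columns sum to zero. Choose an even $p=\tilde O(1)$ with $N^{1/p}\le1+\eta$. For $Y$ supported on $\Omega$, with rows $Y_u$, define

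$$z_u=f_u\|Y_u\|_p,\qquad\phi_u=\langle Y_u,A_u\rangle-z_u^2/2,\qquad\Phi=\sum_u\phi_u.$$

Let $M_u$ be the gradient of $z_u^2/2$ with respect to $Y_u$, so that $\nabla\Phi=A-M$. The entries of $M$ are the votes. The $\ell_{p/(p-1)}$ norm of $M_u$ equals $f_uz_u$, so

$$\|M_u\|_1\le(1+\eta)f_uz_u.\tag{7}$$

Start with $Y=0$. While $\Phi<2$, apply Lemma 2 to $A-M$. Stop if it reports $\|A-M\|_G\le5\eta$. Otherwise add to $Y$ the restriction of $\theta\alpha\beta^\top$ to $\Omega$, where $\theta=\gamma/(4p)$. Then multiply each row by the factor in $[0,1]$ that maximizes $\phi_u$. This rescaling ensures

$$z_u^2\le\langle Y_u,A_u\rangle,\qquad\text{and hence}\qquad\phi_u\ge z_u^2/2.\tag{8}$$

While $\Phi<2$, we thus have $\|z\|\le2$ and $\|M\|_1\le4$, as Lemma 2 requires.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in the $\ell_p$ norm, and each row of a step has $\ell_p$ norm at most $2\theta$. So a step raises $\Phi$ by at least $\theta\gamma-2p\theta^2=\theta\gamma/2$. There are therefore $\tilde O(1)$ steps, and $\theta$ times their number is at most $4/\gamma+\theta\le L$.

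Absorbing the rescalings into the vectors $\alpha$, the final $Y$ is the restriction to $\Omega$ of $\theta\sum_i\alpha^i(\beta^i)^\top$, where all these vectors have entries in $[-1,1]$. Consequently, for every $F$ supported on $\Omega$,

$$\Big\|\Big(\sum_jY_{uj}g_jF_{uj}\Big)_u\Big\|\le L\|F\|.\tag{9}$$

**One-sided rows.** Let $I$ be one-sided, with decomposition $Z+E$. Choose signs $\chi_j\in\{\pm1\}$ with $\chi_jZ_{uj}\ge0$. For $u\in I$, put

$$a_u=\sum_jg_j|Z_{uj}|=\sum_jZ_{uj}\chi_jg_j,\qquad e_u=\Big|\sum_jY_{uj}g_jE_{uj}\Big|.$$

Then $\|a\|\le\|Z\|\le1+\delta$, and $\|e\|\le L\delta=\eta^2$ by Eq. (9). Since $\|Y_u\|_\infty\le\|Y_u\|_p$,

$$\langle Y_u,A_u\rangle\le z_ua_u+f_ue_u.\tag{10}$$

**Case 1: the construction ends with $\Phi\ge2$.** Return $\pi_u=\phi_u/\Phi$, which is nonnegative by Eq. (8). By Eq. (10),

$$\sum_{u\in I}\phi_u\le\|a\|^2/2+\|e\|\le1,$$

so $\pi(I)\le1/2$. Also $\pi_u/f_u\le\frac12\sum_jY_{uj}g_jX_{uj}$, and Eq. (9) gives the required norm bound.

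**Case 2: it ends with $\Phi<2$ and $\|A-M\|_G\le5\eta$.** If $\|M\|_1\le3\kappa/4$, then $\|A\|_G\le\kappa$ and we report flat.

Otherwise, let $\mu_j$ be the smaller of the positive and the negative vote mass in column $j$. The columns of $A$ sum to zero, so $\sum_j|\sum_uM_{uj}|\le5\eta$. Hence

$$2\sum_j\mu_j=\|M\|_1-\sum_j\Big|\sum_uM_{uj}\Big|\ge\kappa/2.$$

Choose a column $j$ with probability proportional to $\mu_j$, and then a fair random sign. Among the votes of that sign in column $j$, choose one with probability proportional to $|M_{uj}|$. Return the law $\pi$ of its row, which is computable in linear time.

Position $(u,j)$ is chosen with probability at most $2|M_{uj}|/\kappa$. By Eq. (7), $\pi_u/f_u\le4z_u/\kappa$, and this vector has norm at most $8/\kappa\le L$.

It remains to bound $\pi(I)$. Eqs. (8) and (10) give $z_u\le a_u+\sqrt{f_ue_u}$ for $u\in I$. Moreover $\sum_{u\in I}f_u\sqrt{f_ue_u}\le\|e\|^{1/2}\le\eta$ and $\sum_uf_uz_u\le2$. So Eq. (7) yields

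$$\sum_{u\in I}\sum_j|M_{uj}|\le\sum_{u\in I}f_ua_u+3\eta.$$

Testing $A-M$ against the indicator of $I$ and the signs $\chi$ yields

$$\sum_{u\in I}\sum_j\chi_jM_{uj}\ge\sum_{u\in I}f_ua_u-\delta-5\eta.$$

Subtracting, the votes in rows $I$ whose sign differs from $\chi_j$ have total mass at most $(8\eta+\delta)/2\le5\eta$. The chosen sign equals $\chi_j$ with probability exactly $1/2$. Therefore

$$\pi(I)\le\tfrac12+10\eta/\kappa\le\tfrac12+\varepsilon.\qquad∎$$

### A.4 Proof of Lemma 4

Take nonnegative variables $x_u$ for $u\in U\cup\{0\}$ and $y_i$ for $i\in U\cup\{0\}\cup J$. Write $v=(x,y)$ and define

$$F_j=y_j+(x^\top B)_j,\qquad F_u=y_u+x_u\mathbb 1[u\in S\cup\{0\}].$$

Thus $F_i(v)=\sum_av_a\Theta_{ai}$ for a nonnegative matrix $\Theta$ with $O(N)$ nonzero entries. These entries do not increase when $S$ shrinks. Let

$$\Psi_S(v)=\sum_i\omega_i\ln F_i(v)-\|v\|^2/2,\qquad\Psi(S)=\max_{v\ge0}\Psi_S(v).$$

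From now on, $v=(x,y)$ is the maximizer. It vanishes on the zero rows of $\Theta$. It is positive on the other rows, since there the partial derivative at zero is positive. Hence

$$v_a=\sum_i\omega_i\Theta_{ai}/F_i(v)\quad\text{for all }a.\tag{11}$$

Multiplying by $v_a$ and summing gives $\|v\|=1$, so $\Psi(S)\le O(\log N)$. The feasible point $(0,\sqrt\omega)$ gives $\Psi(S)\ge-O(\log N)$.

**The three properties.** Let $f$ be any vector with $x/2\le f\le x$.

For $u\in S\cup\{0\}$, Eq. (11) gives $x_u\ge\omega_u/F_u=y_u$. So $F_u\le2x_u$ and $x_u^2\ge\omega_u/2$, which proves (a).

If $u\in S$ rated $j$, then likewise $x_u\ge\omega_j/F_j=y_j$. So $F_j\le2(x^\top B)_j\le4(f^\top B)_j$ for active $j$. By Eq. (11), the nonnegative matrix $B'=B\operatorname{diag}(\rho)$ satisfies $B'g\le4x\le8f$. By the definition of $\rho$, it satisfies $B'^\top f\le g$. Schur's test gives $\|B'\|\le\sqrt8$, which proves (b).

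Let $v'$ be the maximizer for $S'$. Strong concavity gives

$$\Psi(S')\le\Psi_S(v')\le\Psi(S)-\|v-v'\|^2/2.$$

The $x$-part of $v'$ vanishes on $S\setminus S'$, which proves (c).

**Computing $f$.** Discard the zero rows of $\Theta$. Starting from the uniform unit vector $z$, iterate

$$z_a^+=\sqrt{z_aG_a},\qquad G_a=\sum_i\omega_i\Theta_{ai}/F_i(z).$$

Every iterate is a positive unit vector. Let $D(z)=\sum_av_a^2\ln(v_a/z_a)$, which is half the relative entropy of $v^2$ with respect to $z^2$. Then

$$2D(z^+)=D(z)-\sum_av_a^2\ln(G_a/v_a).$$

By Eq. (11), $G_a/v_a$ is the average of $F_i(v)/F_i(z)$ under the probabilities $\omega_i\Theta_{ai}/(v_aF_i(v))$. Jensen's inequality gives

$$\sum_av_a^2\ln\frac{G_a}{v_a}\ge\sum_i\omega_i\ln\frac{F_i(v)}{F_i(z)}=\Psi_S(v)-\Psi_S(z)\ge0.$$

So $D$, initially $O(\log N)$, at least halves in each iteration. Recall that $x_u^2\ge1/(4N)$ on $S\cup\{0\}$. By Pinsker's inequality, $O(\log N)$ iterations determine each of these $x_u^2$ within a factor $1\pm1/4$. Take $f$ to be $0.8$ times the $x$-part of the last iterate. ∎

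### A.5 Proof of Lemma 5

We have $|\Delta_j|\le K\lambda\rho_j$. So Eq. (5) and Lemma 4(b) give $\|\hat R(S,q')\|\le3\lambda+3K\lambda=\Lambda\lambda$. Thus $\|X\|\le1$, and the choice of $\Delta$ gives $f^\top X=0$.

(a) Since $\|c\|\le3\lambda$, the restriction of $g$ to active items that are not near has norm at most $3/K$. On those columns, $\hat R(S,q')$ equals $\hat R(S,q)$. Inactive columns are zero. By Eq. (4),

$$\|\hat R(S,q')[f,g]\|_G\le\kappa\Lambda\lambda+9\lambda/K=\lambda/100.$$

Write $P_t$ as a Gram matrix. By Lemmas 1(b) and 4(a), its vectors have length at most $\sqrt{32}f_u$ for $u\in S\cup\{0\}$ and at most $2g_j$ for items. Hence $\langle P_t,\hat R(S,q')\rangle\le2\sqrt{32}\,\lambda/100\le0.12\lambda$.

(b) Let $I=S\cap H$ and $\Delta^*_j=(q_j^*-q'_j)/\sqrt{d_j}$. At each rated position in a row $u\in I$,

$$\hat R(S,q')_{uj}=\Delta_j^*+R(I,q^*)_{uj}.$$

The auditor row equals

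$$\frac{(n_j\Delta^*_j)_j+\mathbf 1^\top R(I,q^*)+\mathbf 1^\top R(S\setminus H,q')}{\Gamma\sqrt k}.$$

The terms containing $\Delta^*_j$ have one sign in each column. Since $|H\setminus S|\le k$ and $|S\setminus H|\le b\le k$, Eqs. (1) and (2) give

$$\|\mathbf 1^\top R(I,q^*)\|\le2\sigma\sqrt k,\qquad\|\mathbf 1^\top R(S\setminus H,q')\|\le\Lambda\lambda\sqrt k.$$

So the remaining terms form a matrix of norm at most

$$\sigma+(2\sigma+\Lambda\lambda)/\Gamma\le2\Lambda\lambda/\Gamma=\delta\Lambda\lambda.$$

Setting columns to zero preserves both properties. Thus $I\cup\{0\}$ is one-sided in $X$, and Lemma 3 gives the claim. ∎

### A.6 Proof of Lemma 6

The total charge is at most $\tau$, each deletion uses one unit, and charging stops when $\tau=\varepsilon k$. This proves the first claim.

Eq. (6) holds initially, because each column of $R(U,0)$ has norm at most one. Suppose that it holds at the start of a phase. At most $k$ users are deleted during the phase. So, by Eq. (1), throughout the phase

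$$\|R(S,q)\|\le\lambda,\qquad\|\mathbf 1^\top R(S,q)\|\le(\Gamma+1)\lambda\sqrt k.$$

Thus $\|\hat R(S,q)\|\le3\lambda$, as Lemma 5 requires. If the phase ends by doubling $k$, Eq. (6) is restored because $\Gamma+1\le\sqrt2\,\Gamma$.

If the phase is completed, Lemmas 1(a) and 5(a) give

$$\Big\|\frac1T\sum_t\hat R(S_t,q_t)\Big\|\le0.24\lambda+0.01\lambda=\lambda/4.$$

Let $S=S_T$, and let $\bar q$ be the average of the $q_t$. Every $S_t$ contains $S$, so restricting to the rows $S$ gives $\|R(S,\bar q)\|\le\lambda/4$. Also

$$\mathbf 1^\top R(S,\bar q)=\frac1T\sum_t\mathbf 1^\top R(S_t,q_t)-\frac1T\sum_t\mathbf 1^\top R(S_t\setminus S,q_t).$$

The auditor row bounds the norm of the first term by $\Gamma\lambda\sqrt k/4$. Eq. (1) bounds that of the second by $\Lambda\lambda\sqrt k$. Since $\Gamma\ge4\Lambda$, Eq. (6) holds with $\bar q$ and $\lambda/2$. ∎

### A.7 Proof of Theorem 7

Assume that all subroutines succeed. This event does not depend on an explanation, and Section 4.4.1 bounds its probability and the running time. Fix a $(b,\sigma)$-explanation $(H,q^*)$ and $r\ge(2+11\varepsilon)b$. We may assume $r<m$, since otherwise $S^{(r)}$ is empty and both claims are trivial.

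**The clock.** While $k<b$, the clock is at most $\varepsilon b$. Consider a charging step with $k\ge b$ and $\lambda\ge\Gamma\sigma$. By Lemma 5(b) and the stopping rule, surviving fraudsters are charged at total rate at least $\frac12-2\varepsilon$ throughout the step. They can absorb at most $b$ units in all. So, until $\lambda$ first becomes at most $\Gamma\sigma$,

$$\tau\le\varepsilon b+\frac{b}{1/2-2\varepsilon}\le(2+11\varepsilon)b\le r.$$

The algorithm cannot exit through $\varepsilon k>4m$ in this period, since that requires $\tau>2m$. Hence some checkpoint with $\tau\le r$ has

$$\lambda\le\max\{\Gamma\sigma,\ \zeta/(3C_1)\}.$$

As $\lambda$ never increases, the last checkpoint $(S,q,\lambda,k,\tau)$ with $\tau\le r$ satisfies the same bound.

**Part (a).** At this checkpoint, either $k=1$ or $\tau\ge\varepsilon k/2$. So $k\le2r/\varepsilon$. The deleted users form a prefix of the ranking of length at most $\tau$, so $S^{(r)}\subseteq S$. Eqs. (1) and (6) give

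$$\|R(S^{(r)},q)\|\le\lambda,\qquad\|\mathbf 1^\top R(S^{(r)},q)\|\le\Gamma\lambda\sqrt k+\lambda\sqrt r\le C_1\lambda\sqrt r.$$

Thus $(S^{(r)},q)$ is an $(r,\sigma')$-explanation with $\sigma'=C_1\Gamma\sigma+\zeta/3$.

**Part (b).** The set $I=S^{(r)}\cap H$ omits at most $r$ users of each of $S^{(r)}$ and $H$. Eqs. (1) and (2) give

$$\|\mathbf 1^\top R(I,q^*)\|\le2\sigma\sqrt r,\qquad\|\mathbf 1^\top R(I,q)\|\le2\sigma'\sqrt r.$$

The difference of these two vectors has entries $n_j(q_j-q_j^*)/\sqrt{d_j}$. Furthermore, $n_j|Q_j(S^{(r)})-q_j|/\sqrt{d_j}$ is at most the absolute value of entry $j$ of $\mathbf 1^\top R(S^{(r)},q)$, a vector of norm at most $\sigma'\sqrt r$. By the triangle inequality,

$$\operatorname{Dam}\big(S^{(r)},Q(S^{(r)})\big)^{1/2}\le(2\sigma+3\sigma')\sqrt r=(C\sigma+\zeta)\sqrt r.\qquad∎$$

### A.8 Proof of Theorem 8

(a) Given a graph, make each vertex a user. Make each edge an item, rated $+1$ by one endpoint and $-1$ by the other. Let $b\ge1$ be the minimum size of a vertex cover. If $H$ is the complement of a minimum cover, each item has at most one rater in $H$. So $(H,Q(H))$ is a $(b,0)$-explanation.

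Run the algorithm to obtain $(S,q)$. If no edge lies inside $S$, the deleted users form a cover of size at most $ab$.

Otherwise some $u\in S$ has a rating with $|w_{uj}-q_j|\ge1$. If $u$ were outside some minimum cover, item $j$ would contribute damage at least $1/2$ relative to the corresponding explanation. So $u$ lies in every minimum cover. Take $u$, remove it from the graph, and recurse with $b-1$, stopping when no edge remains.

This yields a cover of size at most $ab$. To dispense with knowledge of $b$, try all values and keep the smallest valid cover.

(b) Let $b$ raters of the given item $j$ rate it $1$, and let all other ratings be $0$. One $(b,\sigma)$-explanation excludes these $b$ users and has $q^*=0$. Another has $H=U$ and $q^*=Q(U)$, so that $q_j^*=b/d$ and $\sigma(U)^2\le b/d$. For both, $n_j\ge d-r-b\ge d/2$. For one of them, the output errs by at least $b/(2d)$ on item $j$. The damage is then at least $b^2/(16d)=\sigma^2b/16$.

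(c) Let $m=nb$ users each rate all $n$ items, and consider two networks. In the first, $b$ fraudsters rate everything $1$, all other ratings are $0$, and $q^*=0$. In the second, everyone is honest and rates one item $1$ and the rest $0$, with $b$ such users per item. Here $q^*=\mathbf 1/n$ and $\sigma(U)^2=1/n$.

The rule publishes the same $q$ on both networks. The two vectors $q^*$ are at distance $n^{-1/2}$, so $\|q-q^*\|^2\ge1/(4n)$ for one of them. Since $n_j\ge m/2$, the damage there is at least $m/(16n)=n\sigma^2b/16$. ∎

### A.9 Proof of Proposition 9

(a) Adding fraudsters only increases the $d_j$, so we may take $d_j=h_j$. We use the following bound [3, Corollary 3.12 and Remark 3.13]. Suppose that a matrix of total dimension at most $N_0$ has independent centered entries bounded by $t$, and that the variances in each row and column sum to at most $v$. Then its norm is $O(\sqrt v+t\sqrt{\log N_0})$ with probability $1-O(1/N_0)$. For $R(H,\mu)$ we may take $v=1+\ell$ and $t=2/\sqrt h$.

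Let $e=Q(H)-\mu$. Cauchy–Schwarz in each row gives

$$\|R(H,Q(H))-R(H,\mu)\|^2\le\max_u\sum_{j\text{ rated by }u}e_j^2.$$

The $e_j$ are independent and sub-Gaussian with variance proxy $1/h_j$. Hence

$$\mathbb E\exp(he_j^2/4)\le\big(1-h/(2h_j)\big)^{-1/2}\le\exp\big(h/(2h_j)\big).$$

By Markov's inequality and a union bound, the maximum is at most $2\ell+12h^{-1}\ln N_0$ with probability at least $1-N_0^{-2}$.

(b) The case $s=0$ is immediate, so let $s>0$. Let $\xi_u$ be row $u$ of $R(U,\mu)/s$ before corruption. Then $\sum_u\mathbb E\,\xi_u\xi_u^\top\preceq I$. Discard the users with $\|\xi_u\|^2>1/\ln 2n$. Their expected number is at most $n\ln2n$.

The matrix Chernoff bound [22, Theorem 5.1.1] states that independent positive semidefinite $n\times n$ matrices $A_u$ of norm at most $t$ satisfy

$$\mathbb E\Big\|\sum_uA_u\Big\|\le(e-1)\Big\|\sum_u\mathbb EA_u\Big\|+t\ln n.$$

So the matrix of retained rows has expected squared norm at most $3$.

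The sum of the retained rows has total variance at most $n$. Its mean is minus the mean of the sum of the discarded rows, which has norm at most $\sqrt{n\ln2n}$ by Cauchy–Schwarz. By Markov's inequality, with probability at least $0.9$ only $O(n\log2n)$ users are discarded, the retained matrix has norm $O(1)$, and the sum of its rows has norm $O(\sqrt{n\log2n})$.

Let $H$ consist of the retained users who are not replaced. By Eq. (1), removing the replaced users changes the sum by $O(\sqrt b)$. Passing to the new item degrees multiplies both norms by at most $\sqrt2$. Hence $(H,\mu)$ is a $(b',O(s))$-explanation. ∎
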